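# Minimax Rates for Multi-Step Conditional Density Estimation in Location Autoregressions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Density forecasts are usually reported for several periods ahead. This paper asks how accurately they can be estimated in a nonparametric autoregression $Y_t=m(X_t)+e_t$, where $Y_t$ has $d$ components and $X_t$ contains its lags. Hansen (2004) proposed estimating the mean first and the density of the residuals second. One period ahead, no method escapes the cost of estimating a density in $d$ dimensions. Even with a known mean and independent errors, an error density of smoothness $\beta$ limits the rate to $n^{-\beta/(2\beta+d)}$. We show that, when the mean is nondegenerate, this limit is special to the first period.

There are three results. Errors are measured in total variation, and logarithmic factors are ignored.

First, suppose that the series is geometrically mixing with exponential tails, and that the errors are independent with a bounded density of bounded variation. At every horizon $k\ge2$, a modified two-step estimator then has error of the order of the first-step regression error plus $n^{-1/2}$. This holds in every dimension and for any first-step estimator.

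Second, we determine the minimax rate for every degree of error smoothness. For this we take one lag, independent errors with a density bounded above and below, and the torus as state space. Let $m$ range over a class of nondegenerate maps with metric entropy $\epsilon^{-r}$. One estimator attains

$$n^{-1/(2+r)}+n^{-k\beta/(2\beta+r)}\tag{1}$$

at all horizons $k\ge2$, and we prove a matching lower bound for Hölder and additive classes. The first term is the rate for the mean alone. The dimension enters the exponents only through $r$.

Third, in the same setting, nonlinearity of the mean can replace smoothness of the errors. Under a curvature condition, the rate $n^{-1/(2+r)}$ is attained from an explicit horizon on, with no smoothness assumption on the error density. Without that condition, uniformly consistent estimation can be impossible at every horizon.

Mean adjustment of conditional density estimates goes back to Hyndman, Bashtannyk and Grunwald (1996). Minimax theory for a single conditional or transition density is developed by Efromovich (2007), Lacour (2007), Bilodeau, Foster and Roy (2023), and Tang and Yang (2025). Löffler and Picard (2021) obtain faster rates for transition operators with exponentially decaying singular values. Chen, Yang and Hafner (2004) study iterated forecasts of the mean, and Müller, Schick and Wefelmeyer (2006) study prediction with a parametric mean. We know of no earlier minimax rate for multi-step densities in the present model.

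Our starting point is the known fact that a convolution can be estimated faster than its factors. See Frees (1994), Saavedra and Cao (1999), Schick and Wefelmeyer (2007), Escanciano and Jacho-Chávez (2012), and Truquet (2019). The regression and time series results in this line concern the marginal density of a scalar variable, under regularity conditions on the error density. Our first result carries the idea to multivariate forecasts. The other two need a different argument, because a rough density cannot be expanded around an estimated mean. The main tool is Lemma 2, which shows that estimation errors at different frequencies add up almost as if they were orthogonal.

Our sharp results are confined to the torus, and the estimator that attains them is not computationally practical. We have not tried to optimize the logarithmic factors.

Section 2 sets out the model. Sections 3 and 4 present the two estimators, Section 5 gives the lower bound, and Section 6 treats nonlinear means. The Appendix contains the proofs.

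## 2 Framework

Let $\{Y_t\}$ be a strictly stationary Markov process of order $p$, and set $X_t=(Y_{t-1},\dots,Y_{t-p})$. We observe $(X_t,Y_t)$ for $1\le t\le n$. The conditional density of $Y_t$ is

$$f(y\mid x)=g(y-m(x)\mid x).$$

Let $\mu$ be the law of $X_t$, and let $f_k(y\mid x)$ be the density of $Y_{t+k-1}$ given $X_t=x$. The loss is

$$L(\hat f_k,f_k)=\iint|\hat f_k(y\mid x)-f_k(y\mid x)|\,dy\,\mu(dx).$$

Both of our estimators obtain $\hat f_k$ by iterating an estimate of $f$.

Constants $c,C>0$ may depend on $d,p,k$ and the constants in the assumptions. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and take $n$ large. An unmarked norm $\|\cdot\|$ of a function is the Lebesgue $L^2$ norm.

## 3 Two-Step Estimator

In this section $Y_t\in\mathbb R^d$.

**Assumption 1** *For a known constant $B$:*

*(a) The absolute regularity coefficients of $\{Y_t\}$ are at most $Be^{-j/B}$, and $E\exp(|m(X_t)|/B)\le B$.*

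*(b) For each $x$, the density $h=g(\cdot\mid x)$ satisfies $\int\exp(|v|/B)h(v)dv\le B$ and*

$$h\le B,\qquad\int|h(v+u)-h(v)|\,dv\le B|u|\quad\text{for all }u.\tag{2}$$

*(c) The variable $m(X_t)$ has a conditional density bounded by $B$ given $X_{t-1}$, and also given $(Y_{t-1},\dots,Y_{t-p+1})$.*

Condition (2) allows jumps. Part (c) is the nondegeneracy condition. When $p=1$ it holds, for a suitable $B$, if $m$ is a diffeomorphism whose Jacobian determinant is bounded away from zero. Some such condition is needed, since a constant mean and independent errors give $f_k=f$.

Set $R=\log^2n$. Let $\hat m$ be any estimator with $|\hat m|\le R$ computed from the first third of the sample, and put

$$\epsilon_n=E\int|\hat m-m|\,d\mu.$$

Fix a partition $A_1,\dots,A_K$ of the regressor space, with $K\le n$. Its approximation error is

$$\omega=\inf_{g_1,\dots,g_K}\sum_l\int_{A_l}\|g(\cdot\mid x)-g_l\|_1\,\mu(dx).$$

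Compute the residuals $\hat e_t=Y_t-\hat m(X_t)$ on the last third of the sample. Let $\hat\phi_l$ be the empirical characteristic function of those with $X_t\in A_l$, or zero if there are none.

Call a density admissible if it satisfies (2) and puts mass at most $1/n$ outside the ball of radius $3R$. Let $\hat g_l$ minimize

$$\sup_{|\xi|\le n}\Big|\int e^{i\xi\cdot v}h(v)dv-\hat\phi_l(\xi)\Big|$$

over admissible $h$, to within $1/n$. This is a convex problem. Set $\hat f(y\mid x)=\hat g_l(y-\hat m(x))$ for $x\in A_l$.

**Theorem 1** *Under Assumption 1, for each $k\ge2$,*

$$EL(\hat f_k,f_k)\le C\left(\epsilon_n+\omega+\frac{K(\log n)^C}{\sqrt n}\right).$$

With independent errors, take $K=1$, so that $\omega=0$. Any rate down to $n^{-1/2}$ that is available for the mean then carries over, up to logarithms, to the joint predictive density.

The theorem also covers the reduced conditioning set raised by Hansen (2004). Suppose that $g(\cdot\mid x)$ is Lipschitz in $L^1$ as a function of $q$ known bounded indices. A regular partition gives the bound $\epsilon_n+n^{-1/(2+2q)}$, up to logarithms. This exponent is free of $d$ and $p$, although we do not claim that it is optimal.

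## 4 Joint Estimator

From now on $p=1$, the state space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, and the errors are independent with common density $g$. Thus $f(y\mid x)=g(y-m(x))$. For $\xi\in\mathbb Z^d$ define

$$\chi_\xi(y)=e^{2\pi i\xi\cdot y},\qquad\langle\xi\rangle=\max(1,|\xi_1|,\dots,|\xi_d|),\qquad\phi(\xi)=\int\chi_\xi g.$$

**Assumption 2** *Fix $B>1$ and $\beta,r\ge0$. The pair $(m,g)$ lies in a known class $\mathcal M\times\mathcal G_\beta$, where:*

*(a) $\mathcal G_\beta$ is the set of densities with $1/B\le g\le B$ and $\sum_\xi\langle\xi\rangle^{2\beta}|\phi(\xi)|^2\le B^2$.*

*(b) Each $m\in\mathcal M$ maps $\mathbb T$ to $\mathbb T$. Its Jacobian matrix $\nabla m$ is $B$-Lipschitz, and $\nabla m$ and its inverse have norm at most $B$.*

*(c) For $0<\epsilon\le1$, the class $\mathcal M$ has an $\epsilon$-net $\mathcal M_\epsilon$ in the uniform distance with $\log|\mathcal M_\epsilon|\le B\epsilon^{-r}\log(2/\epsilon)$.*

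When $\beta<1$, a small error in $m$ can cause a much larger error in $f$. But the oscillations of $g$ that cause this also carry information about $m$. We therefore estimate the two together, by a minimum distance method in the manner of Yatracos (1985).

Set $N=\lceil\exp(\log^2n)\rceil$. We use two finite families of test functions, and give each test a complexity $H$. The first family is

$$\psi(x,y)=\overline{\chi_\zeta(x)}\chi_\xi(y),\qquad\langle\zeta\rangle,\langle\xi\rangle\le N,\qquad H(\psi)=1.\tag{3}$$

The second consists of the functions

$$\operatorname{Re}\sum_{\xi\in G}\big\{a_\xi\chi_\xi(y-m_1(x))-b_\xi\chi_\xi(y-m_2(x))\big\},\tag{4}$$

truncated to $[-B^3,B^3]$, with $H(\psi)=|G|+\log|\mathcal M_\epsilon|$. Here $G$ is a nonempty set of frequencies with $\langle\xi\rangle\le N$, and $m_1,m_2\in\mathcal M_\epsilon$ for some $\epsilon=2^{-j}\in[N^{-2},1]$. The real and imaginary parts of $a_\xi,b_\xi$ are multiples of $N^{-d}$ in $[-1,1]$.

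Let $(\hat m,\hat g)$ minimize, over $\mathcal M\times\mathcal G_\beta$ and to within one, the criterion

$$\max_\psi\frac{\big|n^{-1}\sum_{t=1}^n\psi(Y_{t-1},Y_t)-E_{m,g}\psi(Y_0,Y_1)\big|}{\|\psi\|\sqrt{H(\psi)/n}+H(\psi)/n}.$$

Set $\hat f(y\mid x)=\hat g(y-\hat m(x))$. This estimator does not depend on the horizon.

**Theorem 2** *Under Assumption 2 with $\beta>0$, for each $k\ge2$,*

$$\sup_{\mathcal M\times\mathcal G_\beta}E\sup_{j\ge k}L(\hat f_j,f_j)\lesssim n^{-1/(2+r)}+n^{-k\beta/(2\beta+r)}.$$

For a parametric mean, $r=0$. The rate is then $n^{-1/2}$, up to logarithms, for every $k\ge2$, every $d$ and every $\beta>0$.

## 5 Rate Comparison

Let $\alpha\ge2$ and $1\le d_0\le d$. Let $\mathcal M(\alpha,d_0)$ be the class of maps

$$m(x)=x+\sum_Su_S(x_S),$$

where $S$ runs over the sets of $d_0$ coordinates and each $u_S$ is periodic with $\alpha$-Hölder norm at most $c_1$. The constant $c_1>0$ is small enough that $|\nabla m-I|\le1/2$. The case $d_0=d$ is a Hölder ball, and $d_0=1$ is the additive model. For large enough $B$, Assumption 2(b,c) holds with $r=d_0/\alpha$.

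**Theorem 3** *Let $r=d_0/\alpha$. For every $\beta\ge0$ and $k\ge1$,*

$$\inf_{\tilde f_k}\ \sup_{\mathcal M(\alpha,d_0)\times\mathcal G_\beta}EL(\tilde f_k,f_k)\ge c\left(n^{-1/(2+r)}+n^{-k\beta/(2\beta+r)}\right),$$

*where the infimum is over all estimators.*

Thus (1) is the minimax rate on these classes for $k\ge2$, up to logarithms. It equals the regression rate $n^{-\alpha/(2\alpha+d_0)}$ exactly when

$$\beta\ge\frac{r}{k(2+r)-2}.$$

In particular, half a derivative always suffices at horizon two.

The second term has a simple interpretation. An oscillation of $g$ at frequency $\lambda$ can have amplitude $\lambda^{-\beta}$. Following it requires knowing $m$ to within $1/\lambda$, and the oscillation supplies that information only if $n\lambda^{-2\beta}\ge\lambda^r$. An oscillation that is missed can still have amplitude $\lambda^{-k\beta}$ after $k$ periods.

At horizon one the problem contains that of estimating $g$ from observed errors, whose optimal rate is $n^{-\beta/(2\beta+d)}$; see Yang and Barron (1999). Table 1 compares the exponents.

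**Table 1**
Minimax Exponents for an Additive Mean with $\alpha=2$

| $d$ | $\beta$ | $k=1$ (at most) | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| 1 | 1 | 1/3 | 2/5 | 2/5 |
| 1 | 1/8 | 1/10 | 1/3 | 2/5 |
| 6 | 2 | 1/5 | 2/5 | 2/5 |
| 6 | 1/8 | 1/50 | 1/3 | 2/5 |

## 6 Nonlinear Means

The class $\mathcal G_0$ contains every density between $1/B$ and $B$. Theorem 3 shows that no horizon can then be estimated uniformly over $\mathcal M(\alpha,d_0)$. Its proof uses nearly linear means, which pass an oscillation from one period to the next intact. A nonlinear mean disperses it.

**Assumption 3** *For some $0<\kappa\le1$, all $m\in\mathcal M$ and all $\zeta,\xi\in\mathbb Z^d$,*

$$\sigma(\zeta,\xi)=\int\overline{\chi_\zeta(x)}\chi_\xi(m(x))\,dx\quad\text{satisfies}\quad|\sigma(\zeta,\xi)|\le B\langle\xi\rangle^{-\kappa}.$$

This is a curvature condition. Suppose that the maps have uniformly bounded derivatives up to order four. Suppose also that for every $x$ and unit vector $v$, some second or third partial derivative of $v\cdot m$ at $x$ exceeds a fixed positive constant in absolute value. Then Assumption 3 holds with $\kappa=1/3$ and a suitable $B$, by van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 5) and Lemma 3(b) below. An example is the map with coordinates $x_i+\sin(2\pi x_i)/10$, together with its small $C^4$ perturbations.

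**Theorem 4** *Let Assumptions 2 and 3 hold with $\beta=0$. If $k\ge2+2\lceil1/\kappa\rceil$, or if $k\ge3$ and $\kappa\ge r/(2+r)$, then the joint estimator satisfies*

$$\sup_{\mathcal M\times\mathcal G_0}E\sup_{j\ge k}L(\hat f_j,f_j)\lesssim n^{-1/(2+r)}.$$

When $\kappa=1/3$ and $r\le1$, the density three periods ahead is therefore estimated at the regression rate. Over the same class, the density one period ahead cannot be estimated uniformly at all. We have not determined the rate at horizon two in this case.

## 7 Appendix

We begin with a standard blocking bound.

**Lemma 1** *Let $Z_t$ be stationary, with absolute regularity coefficients at most $Ce^{-j/C}$. Let finitely many functions $\psi$, bounded by $C$, have weights $x_\psi$ with $\sum e^{-x_\psi}\le n^{-2}$. With probability at least $1-C/n$, all of them satisfy*

$$\Big|\frac1n\sum_{t=1}^n\psi(Z_t)-E\psi\Big|\lesssim\Big(\frac{x_\psi E|\psi|^2}{n}\Big)^{1/2}+\frac{x_\psi}n.$$

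**Proof.** Split the indices into residue classes modulo $\lceil C\log n\rceil$. The observations in each class are within $n^{-2}$ in total variation of an independent sample. Apply Bernstein's inequality and a union bound in each class. ■

**Proof of Theorem 1.** At an exponentially small cost in total variation, we may treat the first and last thirds of the sample as independent. Condition on $\hat m$.

Let $S=\{x:|m(x)|\le R\}$, so that $\mu(S^c)\le n^{-3}$. Put $p_l=\mu(A_l\cap S)$, and ignore cells with $p_l=0$. Given $X_t\in A_l\cap S$, the residual has density

$$\bar g_l(v)=p_l^{-1}\int_{A_l\cap S}g(v+\hat m(x)-m(x)\mid x)\,\mu(dx),$$

which is admissible. Let $\Delta_l=\bar g_l-\hat g_l$, and let $\tau_l$ be the supremum of the modulus of its Fourier transform. We claim that, with probability at least $1-C/n$,

$$\tau_l\lesssim(np_l)^{-1/2}\quad\text{for all }l.\tag{5}$$

This is trivial unless $np_l$ exceeds a large power of $\log n$. For the remaining cells, apply Lemma 1 to $1(X_t\in A_l\cap S)e^{i\xi\cdot\hat e_t}$, with $\xi$ on a grid of mesh $n^{-2}$ in $\{|\xi|\le n\}$, and divide by the case $\xi=0$. With the required probability, all $X_t$ lie in $S$ and all $|\hat e_t|\le3R$. The characteristic functions are then $CR$-Lipschitz, so the bound extends from the grid to the ball. Since $\bar g_l$ is admissible, the definition of $\hat g_l$ gives (5) on $|\xi|\le n$. For $|\xi|>n$, both transforms are at most $C/n$ by (2). This proves the claim.

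Write $f_k-\hat f_k$ as a sum of $k$ terms. In term $j$, the transitions before $j$ use $f$, transition $j$ uses $f-\hat f$, and the later transitions use $\hat f$. The state $X_j$ then has law $\mu$.

For $x\in A_l\cap S$, replace $f(y\mid x)-\hat f(y\mid x)$ by $\Delta_l(y-m(x))$, and replace it by zero outside $S$. Markov kernels contract $L^1$. By (2), the replacement therefore costs at most $2\omega+2B\int|\hat m-m|d\mu+2n^{-3}$. It remains to bound the contribution of each $\Delta_l$.

Suppose $j=k$. Let $\nu$ be the subdensity of $m(X_k)$ on $\{X_k\in A_l\cap S\}$, given $X_1$. Since $k\ge2$, Assumption 1(c) and the Markov property give $\nu\le B$. Hence $E\|\nu\|^2\le Bp_l$. Restricting to $|y|\le4R$ and using Plancherel's theorem,

$$E\|\Delta_l*\nu\|_1\le CR^{d/2}\tau_l\sqrt{p_l}+2p_l/n.$$

Suppose $j<k$. Let $W=(Y_{j-1},\dots,Y_{j-p+1})$, and let $F_w(z,y)$ be $\hat f_{k-j}(y\mid z,w)$ restricted to $|z|,|y|\le4R$. The restriction costs at most $Cp_l/n$, and $\|F_w\|^2\le CR^d$. By the Cauchy-Schwarz inequality, the remaining contribution is at most

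$$CR^{d/2}\sqrt{p_l}\left(E\Big\|\int\Delta_l(z-m(X_j))F_W(z,\cdot)\,dz\Big\|^2\right)^{1/2}.$$

Given $W$, the variable $m(X_j)$ has a bounded density. Plancherel's theorem bounds the expectation by $CR^d\tau_l^2$.

In both cases (5) shows that the contribution is $\lesssim n^{-1/2}$. Sum over $l$ and $j$. The exceptional event adds at most $C/n$, because $L\le2$. ■

The next lemma allows arbitrary dependence between $V$ and $V'$. The kernel in its proof is a classical construction; see Rudin (1962, Section 2.6).

**Lemma 2** *Let $V,V'$ be random elements of $\mathbb T$ with densities bounded by $C$. For $\langle\xi\rangle\le N$, let $a_\xi,b_\xi$ be complex numbers, let $h_\xi$ lie in a Hilbert space, and put $Z_\xi=a_\xi\chi_\xi(V)-b_\xi\chi_\xi(V')$. Then*

$$E\Big\|\sum Z_\xi h_\xi\Big\|\le C(\log N)^2\left\{\Big(\sum\|h_\xi\|^2E|Z_\xi|^2\Big)^{1/2}+\frac1N\Big(\sum|b_\xi|^2\|h_\xi\|^2\Big)^{1/2}\right\}.$$

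**Proof.** Let $S^2=\sum\|h_\xi\|^2E|Z_\xi|^2$. Since $|Z_\xi|=|a_\xi-b_\xi\chi_\xi(V'-V)|$, there is a point $v_0$ with

$$\sum\|h_\xi\|^2|a_\xi-b_\xi\chi_\xi(v_0)|^2\le S^2.$$

Put $W=V+v_0$ and $F=\sum b_\xi h_\xi\chi_\xi$. By Parseval's identity, $\sum Z_\xi h_\xi$ differs from $F(W)-F(V')$ by a term of expected norm at most $CS$. Define

$$\theta(\xi)=\big(E|\chi_\xi(W-V')-1|^2\big)^{1/2}.$$

This function is symmetric and subadditive, and $\sum|b_\xi|^2\|h_\xi\|^2\theta(\xi)^2\le4S^2$.

Fix $t>0$, and let $\Lambda=\{\xi:\langle\xi\rangle\le N,\ \theta(\xi)\le t\}$. We show that every $F_0$ with frequencies in $\Lambda$ satisfies

$$E\|F_0(W)-F_0(V')\|\le Ct(\log N)\|F_0\|.\tag{6}$$

Let $\Lambda_j$ be the $j$-fold sumset of $\Lambda$, with $\Lambda_0=\{0\}$. Since $|\Lambda_j|\le(2jN+1)^d$, some $j\le C\log N$ satisfies $|\Lambda_{j+1}|\le2|\Lambda_j|$. Put

$$K_i=|\Lambda_j|^{-1/2}\sum_{\xi\in\Lambda_{j+i}}\chi_\xi,\qquad i=0,1.$$

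The product $K_0K_1$ has Fourier coefficient one at every point of $\Lambda$. Thus $F_0=F_0*(K_0K_1)$, and

$$\begin{aligned}F_0(W)-F_0(V')={}&\int F_0(u)K_1(W-u)\{K_0(W-u)-K_0(V'-u)\}du\\&+\int F_0(u)K_0(V'-u)\{K_1(W-u)-K_1(V'-u)\}du.\end{aligned}$$

Apply the Cauchy-Schwarz inequality jointly to the expectation and the integral. As $\theta\le(j+1)t$ on $\Lambda_{j+1}$, each factor in braces has expected squared norm at most $2(j+1)^2t^2$. As $W,V'$ have bounded densities and $\|K_i\|^2\le2$, the rest of each integrand has expected squared norm at most $C\|F_0\|^2$. This proves (6).

Finally, split the frequencies of $F$ into the set $\{\theta\le1/N\}$ and $O(\log N)$ sets of the form $\{t/2<\theta\le t\}$. Apply (6) to each part. ■

We now work under Assumption 2. The arguments use only that $g$ and $\hat g$ lie in $\mathcal G_\beta$, so we may take $\beta\le1$. If $\beta=0$, we also impose Assumption 3.

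Let $\mu$ also denote the stationary density, which lies between $1/B$ and $B$. Let $H^s$ be the Sobolev space with weights $\langle\xi\rangle^s$. Define operators by

$$Uw=w\circ m,\qquad T\chi_\xi=\phi(\xi)\chi_\xi,\qquad P=UT.$$

Then $P^k$ has kernel $f_k$, and $U$ has matrix $\sigma(\zeta,\xi)$. Set $s(j)=\min(1,j\beta)$ if $\beta>0$, and $s(j)=\min(1,\kappa\lfloor j/2\rfloor)$ if $\beta=0$.

**Lemma 3** *The following hold uniformly over $\mathcal M\times\mathcal G_\beta$.*

*(a) If $X$ is uniform, then $m(X)$ has a bounded density. The operators $U$ and $U^*$ are bounded on $H^s$ for $0\le s\le1$.*

*(b) There is $c_0>0$ such that $|\sigma(\zeta,\xi)|\le C/\max(\langle\zeta\rangle,\langle\xi\rangle)$ whenever $\min(\langle\zeta\rangle,\langle\xi\rangle)\le c_0\max(\langle\zeta\rangle,\langle\xi\rangle)$.*

*(c) $P^j$ and $P^{*j}$ are bounded from $L^2$ to $H^{s(j)}$.*

*(d) $\mu$ and $1/\mu$ are bounded in $H^1$, and the Fourier coefficients of $1/\mu$ are bounded in $\ell^1$.*

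**Proof.** (a) The map $m$ is a covering with $\int|\det\nabla m|\le C$ sheets, and

$$U^*w(y)=\sum_{m(x)=y}w(x)/|\det\nabla m(x)|.$$

This gives the density bound. With the chain rule it gives the cases $s=0$ and $s=1$, and the others follow by interpolation.

(b) Let $\Phi(x)=\xi\cdot m(x)-\zeta\cdot x$ and $M=\max(\langle\zeta\rangle,\langle\xi\rangle)$. For small $c_0$, the periodic field $\nabla\Phi$ has modulus at least $cM$ and Lipschitz constant at most $CM$. Integration by parts gives $|\sigma|\le\int|\operatorname{div}(\nabla\Phi/|\nabla\Phi|^2)|\le C/M$.

(c) If $\beta>0$, use (a) and $|\phi(\xi)|\le B\langle\xi\rangle^{-\beta}$. If $\beta=0$, then (b) and Assumption 3 give

$$\langle\zeta\rangle^{t+\kappa}\langle\xi\rangle^{-t}|\sigma(\zeta,\xi)|\le C,\qquad0\le t\le1-\kappa,$$

and the same bound with the roles of the two weights exchanged. The matrix of $TUT$ is $\phi(\zeta)\sigma(\zeta,\xi)\phi(\xi)$, and $\sum|\phi|^2\le B^2$. Hence $TUT$ and its adjoint have bounded Hilbert-Schmidt norm from $H^t$ to $H^{t+\kappa}$. Combine this with (a) and iterate.

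(d) Since $\mu=P^{*j}\mu$, part (c) bounds $\mu$ in $H^1$, and so also $1/\mu$. Since $\mu=T^*U^*\mu$, its Fourier coefficients $\mu_\xi$ satisfy

$$\sum\langle\xi\rangle|\mu_\xi|\le\|g\|\,\|U^*\mu\|_{H^1}\le C.$$

The functions that obey this bound and are at least $1/B$ form a compact subset of the algebra of absolutely convergent Fourier series. Each is invertible there by Wiener's lemma, and inversion is continuous. ■

Hats will denote objects formed from $(\hat m,\hat g)$. Let $q(x,y)=\mu(x)f(y\mid x)$ be the joint density of $(Y_0,Y_1)$.

The bound $f\ge1/B$ makes the chain geometrically mixing. At most $N^{Ch}$ tests have complexity at most $h$. Apply Lemma 1 with $x_\psi=CH(\psi)\log N$. With probability at least $1-C/n$, the criterion is $\lesssim1$ at the true pair, and hence at the estimate. Thus every test satisfies

$$\Big|\iint\psi\,(q-\hat q)\Big|\lesssim\|\psi\|\sqrt{H(\psi)/n}+H(\psi)/n.\tag{7}$$

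The rest of the upper bound is deterministic and assumes (7). Put

$$\tau=n^{-1/2},\qquad\delta=n^{-1/(2+r)},\qquad\eta_\lambda=\delta\lambda^{(1-\beta)r/(2+r)},\qquad\epsilon_0=\|\mu-\hat\mu\|.$$

Note that $\tau\le\delta\le\eta_\lambda$ for $\lambda\ge1$, and that

$$\tau\eta_\lambda\le\delta^2\quad\text{for }\lambda\le\sqrt n.\tag{8}$$

For $\lambda=1,2,4,\dots$ let $\Xi_\lambda=\{\xi:\lambda\le\langle\xi\rangle<2\lambda\}$. Define the conditional characteristic function and its error by

$$c_\xi(x)=\phi(\xi)\chi_\xi(m(x)),\qquad D_\xi=c_\xi-\hat c_\xi.$$

Then

$$\int\chi_\xi(y)(q-\hat q)(x,y)\,dy=\mu(x)D_\xi(x)+(\mu-\hat\mu)(x)\hat c_\xi(x).\tag{9}$$

**Lemma 4** *For each $\lambda\le N/2$ there is a set $\Gamma_\lambda\subset\Xi_\lambda$ such that*

$$\sum_{\xi\in\Gamma_\lambda}\|D_\xi\|^2\lesssim\eta_\lambda^2+\epsilon_0^2,\qquad\max_{\xi\in\Xi_\lambda\setminus\Gamma_\lambda}\|D_\xi\|\lesssim\tau.$$

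**Proof.** Take any nonempty $G\subset\Xi_\lambda$, and put

$$\psi_0(x,y)=\sum_{\xi\in G}\overline{D_\xi(x)}\chi_\xi(y),\qquad S^2=\|\psi_0\|^2=\sum_{\xi\in G}\|D_\xi\|^2.$$

Choose a dyadic $\epsilon$ with $\epsilon\le\eta_\lambda\lambda^{\beta-1}<2\epsilon$. Then $\log|\mathcal M_\epsilon|\lesssim n\eta_\lambda^2$.

In $\psi_0$, replace $m$ and $\hat m$ by their nearest points in $\mathcal M_\epsilon$, and round the coefficients to the grid. The resulting function $\psi_1$ satisfies

$$\|\psi_1-\psi_0\|\le C\lambda^{1-\beta}\epsilon+CN^{-d/2}\le C\eta_\lambda.$$

Its truncated real part $\psi$ is a test of type (4), with $H(\psi)\lesssim|G|+n\eta_\lambda^2$ and $\|\psi\|\le S+C\eta_\lambda$.

Both $\psi_0$ and $\psi_1$ have their $y$-frequencies in $G$. By (9) and the bound $\sum_\xi|\hat c_\xi|^2\le B^2$,

$$\operatorname{Re}\iint\psi_1(q-\hat q)\ge S^2/B-BS\epsilon_0-C\eta_\lambda(S+\epsilon_0).$$

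Truncation changes a value $u$ by at most $u^2/(4B^3)$, and $|q-\hat q|\le B^2$. It therefore changes the integral by at most $\|\psi_1\|^2/(4B)\le S^2/(2B)+C\eta_\lambda^2$.

Inserting these bounds in (7) and solving the quadratic inequality gives

$$S^2\le A\,(|G|/n+\eta_\lambda^2+\epsilon_0^2),$$

where $A\lesssim1$ does not depend on $G$. Now take $G=\Gamma_\lambda=\{\xi\in\Xi_\lambda:\|D_\xi\|^2>2A/n\}$. For this set, $A|G|/n\le S^2/2$. ■

Let $E_\lambda$ be the Fourier projection onto $\Xi_\lambda$, let $E_\lambda'$ be the projection onto $\Xi_\lambda\setminus\Gamma_\lambda$, and put $D=P-\hat P$. For an operator $A$, let $\|A\|_1$ and $\|A\|_{HS}$ be the $L^1$ and $L^2$ norms of its kernel, and let

$$\|A\|_{\rm row}=\sup_\zeta\|A^*\chi_\zeta\|.$$

Since $\|TA\|_{HS}^2=\sum_\zeta|\phi(\zeta)|^2\|A^*\chi_\zeta\|^2$, we have

$$\|P^jA\hat P^l\|_1\le\|P^jA\hat P^l\|_{HS}\le C\|A\|_{\rm row}\qquad(1\le j\le k,\ 0\le l\le k).\tag{10}$$

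**Lemma 5** *We have $\epsilon_0\lesssim\delta$. Moreover, $\|DE_\lambda'\|_{\rm row}\lesssim\tau$ for $\lambda\le N/2$, and $\|DE_\lambda\|_{\rm row}\lesssim\delta$ for $\lambda\le\sqrt n$.*

**Proof.** Apply Lemma 2 with scalar $h_\xi$ and with $V=m(X)$, $V'=\hat m(X)$ for uniform $X$. First let $h$ be unimodular on $\Gamma_\lambda$ and zero elsewhere. Then let $h$ be an $\ell^2$ unit vector on $\Xi_\lambda\setminus\Gamma_\lambda$. By Lemma 4 and duality, every function $w$ with $|w|\le B$ satisfies

$$\sum_{\Gamma_\lambda}\Big|\int wD_\xi\Big|\lesssim\eta_\lambda+\epsilon_0,\qquad\sum_{\Xi_\lambda\setminus\Gamma_\lambda}\Big|\int wD_\xi\Big|^2\lesssim\tau^2.\tag{11}$$

The choice $w=\overline{\chi_\zeta}$ gives the bound on $DE_\lambda'$.

Next let $u_\xi=\int(\mu-\hat\mu)\chi_\xi$. The tests (3) with $\zeta=0$ give $|u_\xi|\lesssim\tau$ for $\langle\xi\rangle\le N$. Integrating (9) and using stationarity,

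$$u_\xi=\int\mu D_\xi+\hat\phi(\xi)\int(\mu-\hat\mu)\,\chi_\xi\circ\hat m.$$

The last sequence has $\ell^1$ norm at most $C\epsilon_0$, by the Cauchy-Schwarz inequality and Lemma 3(a).

On the blocks with $\lambda\le\sqrt n$, it follows from (11) that $u$ is the sum of a sequence of $\ell^1$ norm $\lesssim\eta_{\sqrt n}+\epsilon_0$ and one of $\ell^2$ norm $\lesssim\tau$. Take the inner product of this decomposition with $u$. The remaining blocks contribute at most $C/n$ to $\epsilon_0^2$, by Lemma 3(d). Therefore

$$\epsilon_0^2\lesssim\tau\eta_{\sqrt n}+\tau\epsilon_0+\tau^2,$$

and (8) gives $\epsilon_0\lesssim\delta$.

Finally, fix $\lambda\le\sqrt n$ and $\zeta$. It remains to bound the $\ell^2$ norm of $v_\xi=\int\overline{\chi_\zeta}D_\xi$ on $\Gamma_\lambda$. If $\langle\zeta\rangle>n$, Lemma 3(b) bounds it by $C/n$. Otherwise use (9) to write $v=v'+v''$, where

$$v_\xi'=\iint\frac{\overline{\chi_\zeta(x)}}{\mu(x)}\chi_\xi(y)(q-\hat q)\,dx\,dy,\qquad v_\xi''=-\int\frac{\overline{\chi_\zeta}}{\mu}(\mu-\hat\mu)\hat c_\xi.$$

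Expand $1/\mu$ in its Fourier series. By Lemma 3(d), the frequencies above $n$ contribute at most $C/n$ to $v'_\xi$. The others give a combination of tests (3) whose coefficients are bounded in $\ell^1$. Thus $\|v'\|_\infty\lesssim\tau$. Also $\|v''\|_2\le C\epsilon_0$ by Lemma 3(a). Hence, on $\Gamma_\lambda$,

$$\|v\|_2^2\le\|v'\|_\infty\|v\|_1+\|v''\|_2\|v\|_2\lesssim\tau\eta_\lambda+\delta\|v\|_2.$$

By (8), $\|v\|_2\lesssim\delta$. ■

**Proof of Theorem 2.** Let $s>0$ satisfy

$$s(j)+s(k-1-j)\ge s\quad\text{for }0\le j\le k-1.\tag{12}$$

Set $\lambda_*=\min(n^{1/(2\beta+r)},N/2)$, with $\lambda_*=N/2$ if $\beta=r=0$. Put $\rho=\delta+\lambda_*^{-s-\beta}$. We have $\eta_{\lambda_*}\le\lambda_*^{-\beta}$, and $\lambda^{-s}\eta_\lambda$ is monotone in $\lambda$. Therefore

$$\lambda^{-s}\eta_\lambda\le\rho\quad\text{for }1\le\lambda\le\lambda_*.\tag{13}$$

We show that $\|P^k-\hat P^k\|_1\lesssim\rho$. Write

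$$P^k-\hat P^k=\sum_{j=0}^{k-1}\sum_\lambda P^jDE_\lambda Q_j,\qquad Q_j=\hat P^{k-1-j}.$$

There are $O(\log^2n)$ blocks with $\lambda\le N$. It therefore suffices to bound each term either by $\rho$, up to logarithms and with $\lambda\le N$, or by a summable geometric tail.

First consider $j=0$. The kernel of $DE_\lambda Q_0$ is $\sum_{\Xi_\lambda}D_\xi(x)h_\xi(y)$, where $h_\xi=\overline{Q_0^*\chi_\xi}$. Since $k\ge2$, the operator $Q_0$ has a bounded kernel. Together with Lemma 3(c), this gives

$$\sum_\xi\|h_\xi\|^2\le C,\qquad\|h_\xi\|\le C\langle\xi\rangle^{-s}.\tag{14}$$

For $\lambda\le\lambda_*$, apply Lemma 2. Use the first bound in (14) outside $\Gamma_\lambda$ and the second on $\Gamma_\lambda$. Lemmas 4 and 5 give

$$\|DE_\lambda Q_0\|_1\lesssim\tau+\lambda^{-s}\eta_\lambda\lesssim\rho.$$

For $\lambda>\lambda_*$,

$$\|PE_\lambda Q_0\|_{HS}^2\le C\sum_{\Xi_\lambda}|\phi(\xi)|^2\|h_\xi\|^2\le C\lambda^{-2\beta-2s},$$

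and the same holds for $\hat P$. These blocks sum to at most $C\rho$.

Now consider $j\ge1$. Blocks with $\lambda\le\sqrt n$ contribute $\lesssim\delta$, by (10) and Lemma 5.

For $\lambda>\sqrt n$, let $E^-$ project onto the frequencies with $\langle\zeta\rangle\le c_0\lambda$, and put $E^+=I-E^-$. Lemma 3(b) gives $\|E^-DE_\lambda\|_{\rm row}\le C/\lambda$. By (10), these parts sum to at most $C\tau$. For the other parts, Lemma 3(c) and (12) give

$$\|P^jE^+\|_{\rm op}\,\|E_\lambda Q_j\|_{\rm op}\le C\lambda^{-s}.\tag{15}$$

If $\lambda>\lambda_*$, combine (15) with $\|DE_\lambda\|_{HS}\le C\lambda^{-\beta}$. These blocks again sum to at most $C\rho$.

If $\lambda\le\lambda_*$, split $DE_\lambda$ into $DE_\lambda'$ and $D(E_\lambda-E_\lambda')$. The first contributes $\lesssim\tau$ by (10) and Lemma 5. The second has Hilbert-Schmidt norm $\lesssim\eta_\lambda$, so it contributes $\lesssim\rho$ by (13) and (15).

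We have shown that $L(\hat f_k,f_k)\le B\|P^k-\hat P^k\|_1\lesssim\rho$.

For $\beta>0$, condition (12) holds with $s=\min(1,(k-1)\beta)$. If $s=(k-1)\beta$, then $\rho$ is the rate (1). If $s=1$, then $\rho\le2\delta$, because $(1+\beta)/(2\beta+r)\ge1/(2+r)$.

It remains to pass to longer horizons. Let $a_l=\|P^l-\hat P^l\|_1$. The bounds $f_l\le B$ and $\hat f_k\ge1/B$ give

$$a_{l+k}\le\|P^l(P^k-\hat P^k)\|_1+\|(P^l-\hat P^l)\hat P^k\|_1\le Ba_k+(1-1/B)a_l.$$

Hence $\sup_{l\ge k}a_l\le C\max_{k\le l<2k}a_l$. The failure of (7) adds at most $C/n$ to the risk. ■

**Proof of Theorem 3.** Fix an integer $\lambda\ge1$ and $0<t\le t_0$, where $t_0$ is a small constant and $\lambda/t\to\infty$. Let $a=c_2\lambda^{-\beta}$ and

$$g(e)=1+2a\cos(2\pi\lambda e_1).$$

Then $g\in\mathcal G_\beta$ for small $c_2$.

Divide the cube of the first $d_0$ coordinates into $M$ cubes of side $1/\lfloor c(\lambda/t)^{1/\alpha}\rfloor$, so that $M\asymp(\lambda/t)^r$. In the $i$th cube place a rescaled copy $b_i$ of a fixed nonzero smooth bump with values in $[0,1]$. For $z\in\{-1,1\}^M$ define

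$$\vartheta_z=t\sum_iz_ib_i,\qquad m_z(x)=x+\frac{\vartheta_z(x)}{2\pi\lambda}(1,0,\dots,0).$$

For small $c$, these maps lie in $\mathcal M(\alpha,d_0)$.

Write $\chi(x)=e^{2\pi i\lambda x_1}$, and let $\mathcal V$ be the span of $1,\chi,\bar\chi$. The transition operator is

$$P_zw=\int w+a\chi e^{i\vartheta_z}\int w\bar\chi+a\bar\chi e^{-i\vartheta_z}\int w\chi.$$

By induction, $P_z^k\chi=A_0+a^k(A_1\chi e^{i\vartheta_z}+A_2\bar\chi e^{-i\vartheta_z})$ for scalars $A_0$, $A_1=1+O(t)$ and $A_2=O(t)$. Consequently, uniformly in $x$,

$$P_z^k\chi=ia^k\vartheta_z\chi+O(a^kt^2)\quad\text{modulo }\mathcal V.\tag{16}$$

The Varshamov-Gilbert bound gives $e^{cM}$ sign vectors with $\|\vartheta_z-\vartheta_{z'}\|\ge c_3t$ for distinct $z,z'$. The projections of $\vartheta_z\chi$ onto $\mathcal V$ lie in a ball of radius $t$ in a space of fixed dimension. By keeping a fixed fraction of the vectors, we may assume that these projections are within $c_3t/2$ of each other.

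Let $v$ be the component of $(\vartheta_z-\vartheta_{z'})\chi$ orthogonal to $\mathcal V$. Then $\|v\|\ge c_3t/2$ and $|v|\le8t$. Taking the inner product of (16) with $v$ gives, for small $t_0$,

$$\|P_z^k-P_{z'}^k\|_1\ge\int|P_z^k\chi-P_{z'}^k\chi|\ge\frac{a^k\|v\|^2-Ca^kt^3}{8t}\ge ca^kt.$$

Any two of the transition densities differ pointwise by at most $Cat$. All transition and stationary densities lie between $1/B$ and $B$. The Kullback-Leibler divergence between the laws of two samples is therefore at most $C(1+na^2t^2)$.

Suppose that $n\lambda^{-2\beta}t^2\le(\lambda/t)^r$. For small $c_2$, the divergence is then an arbitrarily small multiple of $M$. Fano's inequality and the bound $\mu\ge1/B$ show that the minimax risk is at least $c\lambda^{-k\beta}t$.

The choice $\lambda=1$, $t=n^{-1/(2+r)}$ gives the first term. The choice $\lambda=\lceil n^{1/(2\beta+r)}\rceil$, $t=t_0$ gives the second. ■

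**Proof of Theorem 4.** The bound $\|P^k-\hat P^k\|_1\lesssim\rho$ in the proof of Theorem 2 used only Lemmas 2-5 and (12), so it applies when $\beta=0$. In that case $\rho\le2\delta$ whenever $s>0$ and $s\ge r/(2+r)$.

If $k\ge2+2\lceil1/\kappa\rceil$, then (12) holds with $s=1$. If $k\ge4$, it holds with $s=\kappa$.

For $k=3$ and $s=\kappa$, the inequality in (12) holds for $j=0$ and $j=2$, which bounds those two terms. The remaining term satisfies $\|PD\hat P\|_1\le B\|D\hat P\|_1$. Assumption 3 and Lemma 3(b) give $|\hat\sigma(\xi,\zeta)|\le C\langle\xi\rangle^{-\kappa}$ for all $\zeta$. Hence

$$\|\hat P^*\chi_\xi\|^2=\sum_\zeta|\hat\sigma(\xi,\zeta)|^2|\hat\phi(\zeta)|^2\le C\langle\xi\rangle^{-2\kappa}.$$

Thus (14) holds with $\hat P$ in place of $Q_0$, and the argument for $j=0$ gives $\|D\hat P\|_1\lesssim\rho$. The extension to longer horizons is unchanged. ■
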